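# Order barriers for the flux in stabilized equal-order approximations of a Data-Driven diffusion-reaction problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stabilized equal-order finite element methods proposed by Bazon, Gebhardt, Buscaglia and Ausas for the fixed-data problem of Data-Driven Computational Mechanics. With elements of degree $p$, the vector fields are known to converge with order $p$ in $L^2$. Their spaces allow order $p+1$, and computations suggested that the flux attains it. We prove that no quasi-uniform family of simplicial meshes delivers this order for all smooth solutions, when the coefficients are constant and the stabilization lengths are at most the mesh size. In every dimension $d\ge2$ the order is at most $p+\frac12$, and linear elements attain $\frac32$ on uniform meshes of a cube. In the plane, the order is exactly $p$ for every $p\ge2$ and every quasi-uniform family. The same holds in higher dimensions if $p$ is even or $p\ge2^d+1$. The lower bounds also apply to gradient recovery by $L^2$ projection.

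## 1 Introduction

*Data-Driven Computational Mechanics* (DDCM) [13] replaces a constitutive law by measured gradient-flux pairs. Once the pairs have been assigned to the points of the domain, one must project them onto the compatible and conservative fields. For diffusion-reaction, Bazon, Gebhardt, Buscaglia and Ausas [5] proved that this projection is well posed. They also introduced two stabilized methods that use continuous elements of the same degree $p$ for all five unknowns. The problem has since been extended by thermodynamic constraints, see [2].

The estimate of [5] gives order $p$ for the vector fields in $L^2$, one less than the order of interpolation. The experiments of that paper look better. They show an order close to two for $p=1$, and order $p+1$ for the flux when $p=2,3$. This raises the question of whether the estimate can be improved, at least on well-chosen meshes.

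The methods are related to the Masud–Hughes formulation of Darcy flow [15], whose accuracy and dependence on the stabilization are studied in [3, 6]. Well-chosen meshes are known to help linear elements, both in gradient recovery [4, 7] and in stabilized Stokes discretizations [10]. In the opposite direction, Arnold and Rognes [1] observed numerically that continuous quadratic and cubic fluxes lose one order on diagonal meshes, for a different mixed method. De Boor and Höllig [9] proved a loss of order for $C^1$ cubics on a uniform mesh. These negative results concern particular meshes. The general lower bounds of approximation theory [14] give only $h^{p+1}$ here, and we know of no stronger bound valid on all quasi-uniform families.

The present work provides such bounds. Call the *order* of a mesh family the supremum of all $r$ such that the flux error is $O(h^r)$ in $L^2$ for every smooth solution. For constant coefficients and stabilization lengths at most $h$, we obtain the following.

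| Dimension and degree | Order of every quasi-uniform family |
|---|---|
| $d\ge2$, $p\ge1$ | at most $p+\frac12$ (sharp for $p=1$ on a cube) |
| $d=2$, $p\ge2$ | exactly $p$ |
| $d\ge3$, with $p$ even or $p\ge2^d+1$ | exactly $p$ |

The same holds for the other two vector fields. Thus, in the plane, only linear elements can gain from the choice of a quasi-uniform mesh, and they can gain only half an order. For the first test problem of [5] on uniform grids, the flux orders for $p=1,2,3$ are exactly $\frac32,2,3$, so the higher slopes reported there cannot persist under refinement.

Section 2 recalls the methods and reduces the question to one inequality. Section 3 proves the lower bounds. Section 4 gives examples and the matching estimate for linear elements. Section 5 discusses what remains open, and the appendix verifies a polynomial identity.

## 2 The model problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope. Its boundary consists of a Dirichlet part $\partial\Omega_D$, with nonempty relative interior, and a Neumann part $\partial\Omega_N$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ product and norm, with a subscript for subsets. Let $\kappa>0$ and $\zeta\in L^\infty(\Omega)$.

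> **Problem (P).** Given $\tilde{\mathbf e},\tilde{\mathbf s},q$, minimize $\frac12\|\mathbf e-\tilde{\mathbf e}\|^2+\frac\kappa2\|\mathbf s-\tilde{\mathbf s}\|^2$ subject to $\mathbf e=\nabla u$ and $\nabla\cdot\mathbf s+\zeta u=q$, with $u=0$ on $\partial\Omega_D$ and $\mathbf s\cdot\mathbf n=0$ on $\partial\Omega_N$.

With multipliers $\lambda$ and $\boldsymbol\mu$, the optimality conditions are

$$\zeta\lambda+\nabla\cdot\boldsymbol\mu=f,\quad \mathbf e+\boldsymbol\mu=\tilde{\mathbf e},\quad \kappa\mathbf s-\nabla\lambda=\kappa\tilde{\mathbf s},\quad \zeta u+\nabla\cdot\mathbf s=q,\quad \mathbf e=\nabla u. \tag{1}$$

Here $f=0$, $\lambda=0$ on $\partial\Omega_D$, and $\boldsymbol\mu\cdot\mathbf n=0$ on $\partial\Omega_N$. To cover the manufactured solutions of [5], we also allow nonzero $f$ and boundary data. Throughout, the five exact fields belong to $C^\infty(\overline\Omega)$.

### 2.1 Approximation

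The meshes are conforming and simplicial, and they resolve $\partial\Omega_D$. Unless stated otherwise they are *quasi-uniform*: each element $K$ has diameter at most $h$ and contains a ball of radius $\varrho h$, with $\varrho>0$ fixed.

Let $V_h$ be the continuous piecewise $\mathbb P_p$ functions, so that $p=k+1$ in the notation of [5]. Let $V_h^0$ be those vanishing on $\partial\Omega_D$, let $\mathbf V_h=[V_h]^d$, and let $I_h$ be nodal interpolation. Denote by $\mathcal L$ the Lagrangian of (1).

> **Problem (P$_h$).** Find the stationary point, with scalar fields in $V_h$ and vector fields in $\mathbf V_h$, of
> $$\begin{aligned}\mathcal L&+\tfrac\alpha2\|\mathbf e-\nabla u\|^2-\tfrac\gamma2\|\mathbf e+\boldsymbol\mu-\tilde{\mathbf e}\|^2-\tfrac\eta{2\kappa}\|\kappa\mathbf s-\nabla\lambda-\kappa\tilde{\mathbf s}\|^2\\&+\tfrac{\theta\kappa}2\|\ell(\nabla\cdot\mathbf s+\zeta u-q)\|^2-\tfrac\beta2\|\ell(\nabla\cdot\boldsymbol\mu+\zeta\lambda-f)\|^2.\end{aligned}$$

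Dirichlet data are interpolated, Neumann data are imposed weakly, and integrals are exact. We fix

$$\alpha>0,\qquad 0<\eta<1,\qquad 0\le\gamma<1,\qquad \theta,\beta\ge0,$$

and take $\ell$ elementwise constant with $0\le\ell\le h$. This includes the minimally and the fully stabilized methods of [5]. Constants $c,C>0$ may depend on these coefficients, on $\Omega,\kappa,\zeta,p,\varrho$, and on the exact solution.

Write $\hat u=u-u_h$, and similarly for the other errors. Put $r_s=\nabla\cdot\hat{\mathbf s}+\zeta\hat u$ and $r_\mu=\nabla\cdot\hat{\boldsymbol\mu}+\zeta\hat\lambda$. By consistency, for all $g\in V_h^0$ and $\mathbf v\in\mathbf V_h$,

$$\alpha(\nabla\hat u-\hat{\mathbf e},\nabla g)-(\hat{\boldsymbol\mu},\nabla g)+(\zeta\hat\lambda,g)+\theta\kappa(\ell^2r_s,\zeta g)=0,\tag{2a}$$

$$\alpha(\hat{\mathbf e}-\nabla\hat u,\mathbf v)+(1-\gamma)(\hat{\mathbf e}+\hat{\boldsymbol\mu},\mathbf v)=0,\tag{2b}$$

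$$(1-\eta)(\kappa\hat{\mathbf s}-\nabla\hat\lambda,\mathbf v)+\theta\kappa(\ell^2r_s,\nabla\cdot\mathbf v)=0,\tag{2c}$$

$$(1-\eta)(\hat{\mathbf s},\nabla g)+\tfrac\eta\kappa(\nabla\hat\lambda,\nabla g)-(\zeta\hat u,g)+\beta(\ell^2r_\mu,\zeta g)=0,\tag{2d}$$

$$(\nabla\hat u-\hat{\mathbf e},\mathbf v)+\gamma(\hat{\mathbf e}+\hat{\boldsymbol\mu},\mathbf v)+\beta(\ell^2r_\mu,\nabla\cdot\mathbf v)=0.\tag{2e}$$

The sum of the left-hand sides, with five independent test functions, defines a bilinear form $\tilde B$. On the diagonal it is at least

$$\alpha\|\mathbf e-\nabla u\|^2+(1-\gamma)\|\mathbf e\|^2+(1-\eta)\kappa\|\mathbf s\|^2+\tfrac\eta\kappa\|\nabla\lambda\|^2 .$$

Adding a small multiple of $\boldsymbol\mu$ to the test function in (2b) also controls $\|\boldsymbol\mu\|$. Hence $\tilde B$ is uniformly inf-sup stable on the discrete spaces, with the $H^1$ norm for scalars and the $L^2$ norm for vectors. Interpolation and inverse estimates then give the bound of [5]:

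$$\|\hat u\|_{H^1}+\|\hat\lambda\|_{H^1}+\|\hat{\mathbf e}\|+\|\hat{\mathbf s}\|+\|\hat{\boldsymbol\mu}\|\le Ch^p.\tag{3}$$

### 2.2 Two orthogonality relations

From now on, $(\phi,\mathcal E_h)$ denotes any one of the pairs

$$(\lambda,\|\mathbf s-\mathbf s_h\|),\qquad(u,\|\mathbf e-\mathbf e_h\|),\qquad(u,\|\boldsymbol\mu-\boldsymbol\mu_h\|),$$

and $w=\phi-\phi_h$. If $\mathcal E_h$ is small, then $\nabla w$ is almost orthogonal both to continuous fields and to discrete gradients.

**Lemma 2.1 (Almost orthogonality).** *For all $\mathbf v\in\mathbf V_h$ and $g\in V_h^0$,*

$$|(\nabla w,\mathbf v+\nabla g)|\le C(\mathcal E_h+h^{p+1})(\|\mathbf v\|+\|\nabla g\|)+Ch^p\|g\|.\tag{4}$$

*Proof.* Inserting interpolants and using inverse estimates and (3), we get

$$h\|r_s\|\le C(\|\hat{\mathbf s}\|+h^{p+1}),\qquad h\|r_\mu\|\le C(\|\hat{\boldsymbol\mu}\|+h^{p+1}).$$

Thus (2c) and (2d) give (4) for the first pair. Likewise, (2a) and (2b) give it for $\phi=u$, with $\|\hat{\mathbf e}\|+\|\hat{\boldsymbol\mu}\|$ in place of $\mathcal E_h$. Adding $\alpha$ times (2e) to (2b) yields

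$$(1-\gamma+\alpha\gamma)(\hat{\mathbf e}+\hat{\boldsymbol\mu},\mathbf v)+\alpha\beta(\ell^2r_\mu,\nabla\cdot\mathbf v)=0.$$

The choice $\mathbf v=I_h\mathbf e-\mathbf e_h$ gives $\|\hat{\mathbf e}\|\le C(\|\hat{\boldsymbol\mu}\|+h^{p+1})$. The choice $\mathbf v=I_h\boldsymbol\mu-\boldsymbol\mu_h$ gives the same bound with the two fields exchanged, after dropping $\alpha\beta\|\ell\nabla\cdot\mathbf v\|^2\ge0$. ∎

**Remark (Gradient recovery).** The theorems of Section 3 use only (4), the bound $\|\nabla w\|\le Ch^p$, and $I_h\phi-\phi_h\in V_h^0$. These also hold for the Galerkin approximation $\phi_h$ of a Poisson problem, with $\mathcal E_h=\|\nabla\phi-\Pi_h\nabla\phi_h\|$ and $\Pi_h$ the $L^2$ projection onto $\mathbf V_h$. In that setting, orthogonality gives

$$\|\nabla\phi_h-\Pi_h\nabla\phi_h\|^2=\|\nabla w\|^2-\mathcal E_h^2+O(h^{2p+1}).$$

So the global-projection estimator of Zienkiewicz and Zhu [17] is not asymptotically exact whenever $\mathcal E_h\ge ch^p$.

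## 3 Lower bounds

We call $x_0$ a *ridge point* of $\phi$ with unit direction $\xi$ if

$$D^{p+1}\phi(x_0)=a\,\xi^{\otimes(p+1)},\qquad a\ne0,$$

and we then write $\tau(x)=\xi\cdot(x-x_0)$. This is a condition at a single point.

### 3.1 Localization

We start from superapproximation [16]. Let $H\ge h$, and suppose that $|D^j\rho|\le\bar mH^{-j}$ on $K$ for $0\le j\le p+2$. For $f_h\in V_h$ put $N_K=\|\nabla f_h\|_K+H^{-1}\|f_h\|_K$. Since $D^{p+1}f_h=0$ on $K$, the Leibniz rule and inverse estimates give

$$\|\rho f_h-I_h(\rho f_h)\|_K\le C\bar m\tfrac hH\|f_h\|_K,\qquad\|\nabla(\rho f_h-I_h(\rho f_h))\|_K\le C\bar m\tfrac hHN_K.\tag{5}$$

Now $\rho\nabla f_h=\nabla(\rho f_h)-f_h\nabla\rho$. With $g=I_h(\rho f_h)$ and $\mathbf v=-I_h(f_h\nabla\rho)$, we therefore have

$$\tfrac Hh\|\rho\nabla f_h-\mathbf v-\nabla g\|_K+\|\mathbf v\|_K+\|\nabla g\|_K+H^{-1}\|g\|_K\le C\bar mN_K.\tag{6}$$

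Fix a point $x_0$ with $D^{p+1}\phi(x_0)\ne0$, a small $\varepsilon>0$, and a large $R$. Put $H=Rh$ and $\Omega_0=B(x_0,2\varepsilon)\cap\Omega$. Let $0\le\chi\le1$ be a smooth cutoff supported in $B(x_0,\varepsilon)$ and equal to one near $x_0$. We consider two situations.

- In the *interior case*, $x_0\in\Omega$ and $\omega=1$.
- In the *boundary case*, $\Omega_0$ is a half-ball whose flat side lies in $\partial\Omega_D$, the vector $\xi$ is the inward normal, and $\omega=e^{-\tau/H}$.

On $\Omega_0$ set

$$\rho=\chi\omega,\qquad m=(\chi+H)\omega,\qquad M=\int_{\Omega_0}\rho,\qquad A=\|\rho^{1/2}\nabla w\|_{\Omega_0}.$$

Dependence of constants on $\varepsilon$ or $R$ is shown by subscripts, and $h$ is small in terms of both. Up to constants depending on $\varepsilon$, both $M$ and $\int_{\Omega_0}\omega$ are comparable to $1$ in the interior case and to $H$ in the boundary case.

**Lemma 3.1 (Weighted estimates).** *We have*

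$$h^pM^{1/2}\le CA,\qquad\|m^{1/2}\nabla w\|_{\Omega_0}+h^p\|m^{1/2}\|_{\Omega_0}\le C_\varepsilon A.\tag{7}$$

*Let $f_h\in V_h$ satisfy $|\nabla(w-f_h)|\le Ch^p$ on $\Omega_0$, with $f_h\in V_h^0$ in the boundary case. Then*

$$|(\nabla w,\rho\nabla f_h)|\le C_\varepsilon R^{-1}A^2+C_{\varepsilon,R}(\mathcal E_h+h^{p+1})A.\tag{8}$$

*Proof.* On an element meeting $\operatorname{supp}\chi$, the field $\nabla w$ differs by $O(h^{p+1})$ from a polynomial of degree $p$. The leading part of this polynomial is determined by $D^{p+1}\phi$ and is bounded away from zero. Scaling gives $\|\nabla w\|_K^2\ge ch^{2p}|K|$. Moreover $\min_K\rho\ge e^{-1}(\chi-C_\varepsilon h)\omega$ on $K$. Summation proves the first bound in (7). The second follows from the first, since $m\le\rho+H$, $H\le C_\varepsilon M$ and $\|\nabla w\|\le Ch^p$.

For (8), take a smooth partition of unity $\{\chi_j\}$ on the scale $H$. Let it be subordinate to boundedly overlapping cubes of side $H$, aligned with the boundary in the boundary case. We keep the indices for which $\chi\chi_j\not\equiv0$ in $\Omega$. Let $Q_j$ be the concentric cube of side $3H$, intersected with $\Omega$. On $Q_j$ the weight $m$ is comparable to a constant $m_j$, and $|D^i(\rho\chi_j)|\le C_\varepsilon m_jH^{-i}$.

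Let $\bar f_j=0$ if $Q_j$ touches the boundary, and let $\bar f_j$ be the mean of $f_h$ on $Q_j$ otherwise. The Friedrichs or Poincaré inequality gives $\|f_h-\bar f_j\|_{Q_j}\le CH\|\nabla f_h\|_{Q_j}$. Apply (6) to $\rho\chi_j$ and $f_h-\bar f_j$, and sum over $j$. By (7), $\|m^{1/2}\nabla f_h\|_{\Omega_0}\le C_\varepsilon A$. We thus obtain $\mathbf v\in\mathbf V_h$ and $g\in V_h^0$, supported in $\overline{\Omega}_0$, with

$$R\,\|m^{-1/2}(\rho\nabla f_h-\mathbf v-\nabla g)\|_{\Omega_0}+\|\mathbf v\|+\|\nabla g\|+H^{-1}\|g\|\le C_\varepsilon A.$$

Use (4) for $\mathbf v+\nabla g$ and (7) for the remainder. ∎

### 3.2 A barrier for all degrees

**Theorem 3.2 (At most half an order can be gained).** *Let $p\ge1$. Suppose that $\phi$ has a ridge point with normal direction in the relative interior of a flat part of $\partial\Omega_D$. Then, on every quasi-uniform family and for all small $h$,*

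$$\mathcal E_h\ge c\,h^{p+1/2}.$$

*Proof.* We are in the boundary case. Let $f_h=I_h\phi-\phi_h$ and $\iota=\phi-I_h\phi$, so that

$$A^2=(\nabla w,\rho\nabla f_h)+(\nabla w,\rho\nabla\iota).$$

The first term is bounded by (8). For the second, we approximate $\rho\nabla\iota$ by a field of the form

$$\mathbf J\Lambda=I_h\nabla\Lambda-\nabla I_h\Lambda,$$

to which (4) applies. Take $\Lambda=\Lambda_1-\Lambda_2$, where

$$\Lambda_1=a(-H)^{p+1}\chi e^{-\tau/H},\qquad\Lambda_2=a(-H)^{p+1}\chi e^{-\tau/\sqrt h}.$$

The term $\Lambda_2$ ensures that $\Lambda=0$ on $\partial\Omega$.

For $T\in\mathbb P_{p+1}$ we have $\mathbf JT=\nabla(T-I_hT)$. This field depends only on $D^{p+1}T$ and is bounded by $Ch^p|D^{p+1}T|$. Taylor expansion at $x\in K$ therefore gives

$$|\mathbf J\Lambda_1-\rho\nabla\iota|(x)\le Ch^p|D^{p+1}\Lambda_1-\rho D^{p+1}\phi|(x)+Ch^{p+1}\Big(\max_K|D^{p+2}\Lambda_1|+\rho(x)\Big).$$

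We have $|D^{p+1}\Lambda_1-a\rho\,\xi^{\otimes(p+1)}|\le C_\varepsilon H\omega$ and $|D^{p+2}\Lambda_1|\le C_\varepsilon m/H$. Hence

$$|\mathbf J\Lambda_1-\rho\nabla\iota|\le h^p\big(C\varepsilon\rho+C_\varepsilon R^{-1}m+C_\varepsilon H\omega\big).$$

By (7), $h^{2p}H\le C_\varepsilon A^2$, and also $\|\omega\|_{\Omega_0}\le CH^{1/2}$. Using (3) and (7), we get

$$|(\nabla w,\mathbf J\Lambda_1-\rho\nabla\iota)|\le\big(C\varepsilon+C_\varepsilon R^{-1}+C_\varepsilon H^{1/2}\big)A^2.$$

Integrating the exponentials gives

$$\|\mathbf J\Lambda_2\|+\|I_h\Lambda\|\le C_{\varepsilon,R}h^{p+5/4},\qquad\|I_h\nabla\Lambda\|+\|\nabla I_h\Lambda\|\le C_{\varepsilon,R}h^{p+1/2}.$$

For $\mathbf J\Lambda_2$ the exponent obtained is $p+\frac{p+1}2+\frac14$, which is at least $p+\frac54$. We bound $(\nabla w,\mathbf J\Lambda_2)$ by (3) and $(\nabla w,\mathbf J\Lambda)$ by (4). Collecting all terms,

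$$A^2\le\big(C\varepsilon+C_\varepsilon R^{-1}+C_{\varepsilon,R}h^{1/4}\big)A^2+C_{\varepsilon,R}\,\mathcal E_hA.\tag{9}$$

Choose $\varepsilon$, then $R$, then $h$, so that the bracket is at most $\frac12$. This gives $\mathcal E_h\ge cA\ge ch^{p+1/2}$. ∎

### 3.3 Interior barriers

A mesh family is *layered* near $x_0$ in the direction $\xi$ if there are hyperplanes normal to $\xi$, spaced at most $Ch$ apart, that cut no element in a fixed neighbourhood of $x_0$. Triangulated Cartesian grids are layered in the coordinate directions.

**Theorem 3.3 (No gain for higher degrees).** *On a quasi-uniform family, $\mathcal E_h\ge ch^p$ for all small $h$ in each of the following cases.*

- **(a)** *$p$ is even and $\phi$ has an interior ridge point.*
- **(b)** *$p\ge2^d+1$ and $\phi\notin\mathbb P_p$.*
- **(c)** *$p\ge2$, and the family is layered near an interior ridge point of $\phi$, in its direction.*

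*Proof.* **(a) Even degrees.** Let $z_i$ and $b_i$ be the vertices and barycentric coordinates of $K$, and let $\partial_{ij}=(z_i-z_j)\cdot\nabla$. Define

$$\psi|_K=\sum_{i<j}\partial_{ij}^p(b_i^pb_j^p)=p!\sum_{i<j}\sum_{n=0}^p(-1)^n\binom pn^2b_i^nb_j^{p-n}.$$

Since $p$ is even, this is a symmetric polynomial in the $b_i$. Its traces from adjacent elements agree, so $\psi\in V_h$, and $|\psi|\le C$. Symmetric orthogonal polynomials of this kind also appear in the Crouzeix–Raviart elements of [8]. Integrating by parts along the edge directions, as for Rodrigues' formula, gives

$$\int_K\psi\,\partial_\xi w=\sum_{i<j}\int_Kb_i^pb_j^p\,\partial_{ij}^p\partial_\xi\phi.\tag{10}$$

The discrete solution has disappeared from the right-hand side.

Near the ridge point, $\partial_{ij}^p\partial_\xi\phi=a(\xi\cdot(z_i-z_j))^p+O(\varepsilon h^p)$. The main terms all have the same sign, and $|\xi\cdot(z_i-z_j)|\ge2\varrho h$ for at least one edge. For small $\varepsilon$, the integral (10) therefore has the sign of $a$ and modulus at least $ch^p|K|$.

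Take $\mathbf v=I_h(\chi\psi)\xi$. On $K$ it differs by at most $C_\varepsilon h$ from $\chi_K\psi\xi$, where $\chi_K$ is the value at the centroid. Hence $|(\nabla w,\mathbf v)|\ge c_\varepsilon h^p-C_\varepsilon h^{p+1}$, and (4) gives the claim.

**(b) and (c) Continuously differentiable splines.** In case (b), take any interior $x_0$ with $D^{p+1}\phi(x_0)\ne0$. Let $T$ be the Taylor polynomial of degree $p+1$ of $\phi$ at $x_0$. We first find $S\in V_h$ such that, near $x_0$,

$$\sigma=T-S\ \text{ is of class }C^1,\qquad|\nabla\sigma|\le Ch^p.$$

For $p\ge2^d+1$, there is a $C^1$-conforming element with shape functions $\mathbb P_p$ on every simplicial mesh in $\mathbb R^d$ [12]. In the plane this is the Argyris family. Its interpolant reproduces $\mathbb P_p$. By scaling and compactness of the admissible element shapes, the interpolant $S$ of $T$ has the required error.

In case (c), $T-a\tau^{p+1}/(p+1)!$ lies in $\mathbb P_p$. Interpolate $a\tau^p/p!$ by a continuous function of $\tau$ that has degree $p-1\ge1$ on each layer. Its primitive, added to that polynomial, is a suitable $S$.

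Now let $\iota=(\phi-T)-I_h(\phi-T)$, so that $|\nabla\iota|\le C\varepsilon h^p$ on $\Omega_0$. Then $f_h=w-\sigma-\iota$ belongs to $V_h$, and

$$A^2=(\nabla w,\rho\nabla f_h)+(\nabla w,\rho\nabla\iota)+(\nabla w,\rho\nabla\sigma).$$

The first term is bounded by (8), and the second by $C\varepsilon A^2$. The field $\nabla\sigma$ is continuous and piecewise $\mathbb P_p$ near $x_0$. By (5) with $H=1$ and by (4), the third term is at most $C_\varepsilon(\mathcal E_h+h^{p+1})h^p$. We obtain (9) again, and now $A\ge c_\varepsilon h^p$. ∎

### 3.4 Cubic elements in the plane

For $d=2$, cases (a) and (b) cover every $p\ge2$ except $p=3$. There, the solution that exposes the barrier is allowed to depend on the mesh. Let $T_j=x_1^jx_2^{4-j}$ for $0\le j\le4$.

**Theorem 3.4 (No gain for cubic elements).** *Let $d=2$ and $p=3$. Consider five smooth solutions whose potentials $\phi^j$ coincide with $T_j$ on a common open set. Then, on every quasi-uniform family and for all small $h$,*

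$$\max_j\mathcal E_h^j\ge ch^3.$$

*Proof.* **Step 1: reduction to exact orthogonality.** Suppose that $\max_j\mathcal E_h^j=o(h^3)$ along a sequence. Let $\mathbf v_i$ run over the nodal basis of $\mathbf V_h$ and the gradients of the nodal basis of $V_h^0$, all normalized in $L^2$. Testing (4) with $\sum_i(\nabla w^j,\mathbf v_i)\mathbf v_i$ and using finite overlap gives $\sum_{i,j}(\nabla w^j,\mathbf v_i)^2=o(h^6)$.

Fix a large $R$. The open set contains at least $c(Rh)^{-2}$ disjoint squares of side $(R+8)h$. On one of them, the energy $\sum_j\|\nabla w^j\|^2$ is at most $CR^2h^8$, and the part of the preceding sum supported there is $o(h^8)$. Rescale lengths by $h$ and the $w^j$ by $h^4$, and subtract constants. Along a subsequence, the triangles inside the square have fixed connectivity, and their vertices and the functions converge.

We obtain a mesh with $h=1$ and constant $\varrho$ that covers a square $Q$ of side $R$. We also obtain a linear map $T\mapsto w^T$ on the homogeneous quartics such that $w^T-T$ is continuous and piecewise cubic, and

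$$(\nabla w^T,\mathbf v+\nabla g)=0,\qquad\int_QW\le C_0R^2,\qquad W=\sum_j|\nabla w^{T_j}|^2.\tag{11}$$

The first relation holds for all continuous piecewise cubic $\mathbf v,g$ supported in $Q$, and $C_0$ does not depend on $R$. We show that this is impossible for large $R$. Below we ignore a strip of fixed width along $\partial Q$, and $b_z$ is the hat function of the vertex $z$.

**Step 2: the quadratic moments.** The two partial derivatives of the cubic bubble of $K$ span the quadratics with zero mean and zero vertex values. By (11), $w=w^T$ is orthogonal to them. Hence there are numbers $c_K$ and $c_{K,z}$, linear in $T$, such that

$$\int_Kwr=c_K\int_Kr+\sum_{z\in K}c_{K,z}\,r(z)\qquad\forall r\in\mathbb P_2.$$

Let $E=zy$ be the common edge of $K$ and $K'$. Let $\Gamma_{zy}$ be the sum of the cotangents of their angles at $z$. We say that $E$ is *flat at $z$* if $\Gamma_{zy}=0$, that is, if these angles add up to $\pi$. No edge is flat at both ends.

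Test (11) with $b_z^2b_y$ times a constant vector and integrate by parts. With $\mathbf n$ the outer normal of $K$ on $E$, this gives

$$\tfrac1{12}|E|(c_K-c_{K'})\mathbf n+c_{K,z}\nabla b_y|_K+c_{K',z}\nabla b_y|_{K'}=0.$$

Take tangential and normal components, and then exchange $z$ and $y$. We find

$$c_{K',z}=-c_{K,z},\qquad c_{K,z}\Gamma_{zy}=c_{K,y}\Gamma_{yz}=\tfrac1{12}|E|^2(c_{K'}-c_K).\tag{12}$$

Relations of this type underlie the analysis of cubic Stokes elements by Guzmán and Scott [11].

Call $z$ *active* if the functional $T\mapsto c_{K,z}$ is nonzero. By (12), this does not depend on $K$, and active vertices have even valence. Also, for active $z$, the edge $zy$ is flat at $z$ exactly when $y$ is inactive.

**Step 3: no vertex has valence four.** Suppose that $z$ has the neighbours $z+a_1,\dots,z+a_4$, in cyclic order. At most one edge $zy$ is flat at $y$, because the star of $z$ has at least three corners. If there is none, impose $c_{K,z}=0$. If there is one, then $z$ is inactive by (12), and we impose $c_{K,y}=0$. In both cases, (12) shows that one linear condition on $T$ makes $w$, up to a common constant, orthogonal to $\mathbb P_2$ on all four triangles.

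For such $T$, consider on the reference triangle

$$\widetilde w(X,Y)=\sum_{i\in\{1,3\},\ j\in\{2,4\}}\pm\,w(z+Xa_i+Ya_j),$$

with the plus sign for $(1,2)$ and $(3,4)$. This function vanishes on both axes, so $\widetilde w=XYr$ with $r\in\mathbb P_2$. It is orthogonal to $r$, so it is zero.

The coefficients of $X^3Y$, $X^2Y^2$ and $XY^3$ in $\widetilde w$ are thus functionals of $T$ that vanish on a common hyperplane. They span a space of dimension at most one. Evaluate them at $T=(\xi\cdot x)^4$, write $a_i$ for $\xi\cdot a_i$, and divide by $(a_1-a_3)(a_2-a_4)$. It follows that the three quadratic forms in $\xi$

$$a_1^2+a_1a_3+a_3^2,\qquad(a_1+a_3)(a_2+a_4),\qquad a_2^2+a_2a_4+a_4^2$$

are multiples of the first.

If $a_1\parallel a_3$, the third form vanishes where $a_1$ does. This forces $a_2\parallel a_1$, which is impossible. Otherwise the first form is definite, hence so is the third, and $a_2\nparallel a_4$. The second form is then nonzero and has real zeros, again a contradiction.

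**Step 4: a large region of one type.** Active vertices now have valence $n\ge6$. At such a vertex, two non-consecutive flat edges would use up the angle $2\pi$ with four triangles. So it has at most two inactive neighbours, and two only if they are consecutive.

Let $\Delta(z)$ be the sum of $\pi/3-\vartheta_{K,z}$ over the triangles $K\ni z$ with three active vertices, where $\vartheta_{K,z}$ is the angle at $z$. For inactive $z$ the sum is empty. For active $z$ there are three possibilities:

- with no inactive neighbour, $n$ triangles fill the angle $2\pi$;
- with one, $n-2\ge4$ triangles fill the angle $\pi$;
- with two, $n-3\ge3$ triangles fill at most $\pi-\vartheta_{\min}$, where $\vartheta_{\min}$ is the smallest mesh angle.

Call an active vertex *exceptional* if it has an inactive neighbour or valence above six. Then $\Delta\ge\vartheta_{\min}$ at exceptional vertices, and $\Delta=0$ at all others. The three contributions of each triangle cancel, so only triangles near $\partial Q$ contribute to $\sum_z\Delta(z)$. Hence there are at most $CR$ exceptional vertices.

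Given $L$, take $R$ to be a sufficiently large multiple of $L$. At least half of the $(R/L)^2$ subsquares of side $L$ satisfy $\int W\le2C_0L^2$. One of these, $Q_L$, is away from $\partial Q$ and contains no exceptional vertex. Consider the triangles that meet the concentric open square of side $L-4$. By connectedness, their vertices are either all inactive, or all active with valence six and no flat edges.

We exclude both alternatives for large $L$. Let $\chi\ge0$ now be a smooth cutoff on the scale $L$. It equals one on the concentric square of side $L/4$ and is supported in that of side $L/2$.

**Step 5: all vertices inactive.** By (12), after subtracting a constant, every $w^T$ is orthogonal to $\mathbb P_2$ on each triangle. Let $w$ and $w'$ correspond to $(\xi\cdot x)^4$ and $(\xi'\cdot x)^4$, with $|\xi|,|\xi'|\le1$.

Lemma A.1 provides a polynomial $\Theta_K(\xi,\xi')$ that is a sum of three edge terms. The terms from the two sides of an edge are opposite. Each is bounded by $C\int_KW$, since $w$ and $w'$ have zero mean on $K$. Therefore

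$$\Big|\sum_K\chi_K\Theta_K(\xi,\xi')\Big|\le\frac CL\int_{Q_L}W\le CL.$$

All coefficients of this polynomial in $(\xi,\xi')$ are then $O(L)$. Applying (A.1) for a unit vector $\xi$ gives $cL^2\le CL$, which is false for large $L$.

**Step 6: all vertices active.** For each edge $E=zy$, choose an adjacent triangle $K$ with outer normal $\mathbf n$. Put

$$\mathbf f_E=b_zb_y\,\mathbf n\,1_K,\qquad\nu_E=(\nabla w,\mathbf f_E).$$

Suppose that $g\in V_h$ has a single-valued gradient at the vertices. Then $\nabla g$ jumps across $E$ by $j_E(g)b_zb_y\mathbf n$ for some number $j_E(g)$, and $\nabla g-\sum_Ej_E(g)\mathbf f_E\in\mathbf V_h$. If $g$ is supported in $Q$, then (11) gives $\sum_Ej_E(g)\nu_E=0$. We make two choices of $g$.

For the cubic bubble of a triangle, all three jumps are nonzero. So if $\nu$ vanishes on two edges of a triangle, it vanishes on the third.

For $g=b_z^2\big(l+2l(z)(1-b_z)\big)$ with $l$ affine, the only jumps are

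$$j_{zy}(g)=2\big(l(y)+2l(z)\big)[\partial_nb_z]_{zy},$$

where brackets denote the jump. The function $l+2l(z)$ ranges over all affine functions. Thus

$$\sum_y[\partial_nb_z]_{zy}\,\nu_{zy}\,l(y)=0\qquad\text{for every affine }l.$$

Since no edge is flat, $|[\partial_nb_z]_{zy}|=|\Gamma_{yz}|/|E|\ne0$, and no three consecutive neighbours of $z$ are collinear. So if $\nu$ vanishes on three consecutive edges at $z$, it vanishes on all six. It then vanishes on the boundary of the star, and hence on three consecutive edges at each neighbour.

The homogeneous quartics form a space of dimension five. We can therefore choose $T$ of norm one so that $\nu$ vanishes on three consecutive edges at one vertex. By propagation, $\nu=0$ throughout the region.

Let $S$ be the cubic Hermite interpolant of $T$, and let $\sigma=T-S$. Then $\nabla\sigma=\mathbf y-\sum_Ej_E(S)\mathbf f_E$, with $\mathbf y\in\mathbf V_h$ and $|\mathbf y|,|j_E(S)|\le C$. Write $\chi_E$ for the midpoint value of $\chi$. The field $\chi\nabla\sigma$ is within $O(1)$ in $L^2$ of

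$$I_h(\chi\mathbf y)-\sum_E\chi_Ej_E(S)\mathbf f_E,$$

which is orthogonal to $\nabla w$.

Next, $w-\sigma\in V_h$ and $\|\nabla(w-\sigma)\|_{Q_L}\le CL$. Subtract its mean over $Q_L$ and apply (6) with $H=L$. This shows that $\chi\nabla(w-\sigma)$ is also within $O(1)$ of a field orthogonal to $\nabla w$. Consequently

$$\int\chi|\nabla w|^2\le C\|\nabla w\|_{Q_L}\le CL.$$

The left-hand side is at least $cL^2$, because $w$ has quartic part $T$ on every triangle. This is false for large $L$, and the proof is complete. ∎

## 4 Examples

### 4.1 Test case 1: arbitrary quasi-uniform meshes

Let $\zeta$ be constant, and let $\Phi$ be smooth and supported near a point $x_0$. Set

$$u=\lambda=\partial_\xi\Phi,\qquad\mathbf e=\nabla u,\qquad\mathbf s=0,\qquad\boldsymbol\mu=-\zeta\Phi\,\xi,$$

and define $\tilde{\mathbf e},\tilde{\mathbf s},q$ by (1). Then $f=0$. We make two choices, with $\chi$ the cutoff of Section 3.1.

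- The choice $\Phi=\chi\tau^{p+2}$ gives a ridge point at $x_0$. We take $x_0$ either in $\Omega$, or inside a flat part of $\partial\Omega_D$ with $\xi$ normal.
- For $d=2$, $x_0\in\Omega$ and $\xi=(1,0)$, the choices $\Phi=\chi x_1T_j/(j+1)$ give the five potentials of Theorem 3.4.

All these fields satisfy the homogeneous boundary conditions, so they solve Problem (P) itself. Their exact flux is zero, so the flux error owes nothing to the approximation of $\mathbf s$. Estimate (3) and Theorems 3.2–3.4 now give the following.

**Corollary 4.1 (Order of a mesh family).** *Let $\zeta$ be constant. For Problem (P) and each of the fields $\mathbf s,\mathbf e,\boldsymbol\mu$, the order of every quasi-uniform family lies in $[p,p+\frac12]$. It equals $p$ if $d=2$ and $p\ge2$, if $p$ is even, or if $p\ge2^d+1$.*

### 4.2 Test case 2: uniform grids

The Kuhn mesh divides each cube of a uniform grid into $d!$ simplices sharing the same main diagonal. In the plane it is the usual right-triangle grid. The next proof uses the classical symmetry argument for such meshes, see [7].

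**Theorem 4.2 (Linear elements attain the barrier).** *For $p=1$ on Kuhn meshes of the unit cube, every smooth solution satisfies $\mathcal E_h\le Ch^{3/2}$.*

*Proof.* By stability, it suffices to bound $\tilde B$ applied to the interpolation errors and a discrete test function of norm one. All terms are $O(h^2)$, except those of the form $(\nabla\iota,\mathbf v)$ or $(\nabla\iota,\nabla g)$, where $\iota=\phi-I_h\phi$.

Expand $\mathbf v$ in hat functions. Each simplex has exactly one edge parallel to each axis. So $\partial_ig$ is a combination of the indicators of the patches of the edges parallel to the $i$-th axis.

For an interior vertex or edge, the patch and its weight are symmetric about the vertex or edge midpoint. If $\phi$ is quadratic, $\nabla\iota$ is odd about that point and the weighted integral vanishes. For smooth $\phi$, this integral is therefore $O(h^{d+2})$. Each of the $O(h^{1-d})$ boundary integrals is $O(h^{d+1})$. The Cauchy–Schwarz inequality gives the bound

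$$Ch^{-d/2}\big(h^{-d}h^{2d+4}+h^{1-d}h^{2d+2}\big)^{1/2}\le Ch^{3/2}.\qquad∎$$

The first test problem of [5] is posed on the unit square, with Dirichlet conditions on the vertical sides and

$$\lambda=-\frac1{40\pi}\big(\cos2\pi x_1+\cos2\pi x_2\big).$$

For odd $p$, the points $(x_1,\frac14)$ with $0\le x_1<\frac14$ are ridge points with direction $(1,0)$. For even $p$, so is $(\frac14,\frac12)$. Theorems 3.2, 3.3 and 4.2 give the following orders for the flux in this problem.

| Degree | Observed in [5] | Any quasi-uniform family | Right-triangle grids |
|---|---|---|---|
| $p=1$ | almost $2$ | at most $3/2$ | exactly $3/2$ |
| $p=2$ | $3$ | exactly $2$ | exactly $2$ |
| $p=3$ | $4$ | at most $7/2$ | exactly $3$ |

The error estimate of [5] is consistent with this table. A plausible explanation of the observed slopes is that $\lambda$ is much smaller than $\mathbf s$ in this test, so that the interpolation error of $\mathbf s$ dominates on moderate meshes.

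### 4.3 Test case 3: anisotropic meshes

For even $p$ and $\theta=0$, as in the minimally stabilized method, a barrier holds without any shape assumption. Consider a manufactured solution with $\partial_1\lambda=|x|^p$, on an arbitrary conforming mesh of $N$ simplices with diameters $h_K$.

Test (2c) with $\psi\xi$, where $\xi=(1,0,\dots,0)$. Since $\partial_{ij}^p|x|^p=p!\,|z_i-z_j|^p$, identity (10) and Jensen's inequality give

$$\|\mathbf s-\mathbf s_h\|\ge c\sum_K|K|h_K^p\ge c\sum_K|K|^{1+p/d}\ge cN^{-p/d}.$$

Here $c$ depends only on $p,d,\kappa$ and $|\Omega|$. Thus neither grading nor anisotropy recovers the interpolation rate $N^{-(p+1)/d}$.

## 5 Conclusions

A superconvergent flux would make the gradient of the potential error almost orthogonal to two discrete spaces at once. We have shown how far these two requirements are compatible on quasi-uniform meshes. In the plane, the order $p$ proved in [5] cannot be improved on any such family when $p\ge2$. For $p=1$ it can be improved to $\frac32$ on uniform grids, and no further.

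For $d\ge3$ and odd $p$ with $3\le p<2^d+1$, we have determined the order only for layered families. For other families we know only that it lies in $[p,p+\frac12]$. Our results also leave aside stabilization lengths much larger than $h$, such as those considered in [3], and graded meshes outside the setting of Section 4.3. Within this class of methods, those are natural places to look for a flux of order $p+1$.

## Appendix A. An identity for quartics on a triangle

Let $K$ have counterclockwise vertices $z_0,z_1,z_2$, with indices taken modulo three. Let $w\in\mathbb P_4$ be orthogonal to $\mathbb P_2$ on $K$, with quartic part $(\xi\cdot x)^4$. Put $w_k=w(z_k)$ and $t_k=\xi\cdot(z_{k+2}-z_{k+1})$. With $\langle\cdot\rangle_k$ the mean over the edge opposite $z_k$, define

$$B_k=6\langle wb_{k+1}b_{k+2}\rangle_k,\qquad O_k=2520\langle wb_{k+1}b_{k+2}(b_{k+2}-b_{k+1})\rangle_k,$$

$$F_k=\tfrac{28}3(5B_k-w_{k+1}-w_{k+2})+\tfrac23t_k^4,\qquad G_k=-\tfrac59\big(4B_k+w_{k+1}+w_{k+2}-\tfrac1{14}t_k^4\big).$$

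These depend only on the trace of $w$ on that edge. Reversing the edge preserves $F_k$ and $G_k$, and changes the signs of $O_k$ and $w_{k+2}-w_{k+1}$. Primes refer to a second such pair $(w',\xi')$.

**Lemma A.1.** *The sum*

$$\Theta_K=\sum_k\big[G_kO_k'-(w_{k+2}-w_{k+1})F_k'\big]$$

*is a polynomial in $(\xi,\xi')$ that depends only on $K$. With $\mathcal D=\partial_{\xi_1}\partial_{\xi_2'}-\partial_{\xi_2}\partial_{\xi_1'}$,*

$$\mathcal D^3\Theta_K\big|_{\xi'=\xi}=-\tfrac{72}7\,(2|K|)^3\,(t_0^2+t_1^2+t_2^2).\tag{A.1}$$

*Proof.* Let $\partial_k$ be the derivative along $z_{k+2}-z_{k+1}$. On all of $\mathbb P_4$ consider the functionals

$$\mathcal A_1=w_0+4B_0-B_1-B_2+\tfrac1{672}\partial_1\partial_2(\partial_1^2+\partial_2^2)w,\qquad\mathcal A_2=O_2-O_1-\tfrac18\partial_0^2\partial_1\partial_2w.$$

Their values on $b_0^ib_1^jb_2^l$, with $i+j+l=4$, are symmetric in $j,l$ and are listed below.

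| $ijl$ | 400 | 310 | 220 | 211 | 130 | 121 | 040 | 031 | 022 |
|---|---|---|---|---|---|---|---|---|---|
| $3360\,\mathcal A_1/(i!j!l!)$ | 90 | −12 | −51 | −30 | −27 | 15 | 60 | 123 | 144 |
| $16\,\mathcal A_2/(i!j!l!)$ | −40 | −16 | 2 | −4 | 14 | 2 | 20 | 2 | −4 |

The two rows are the quadratic polynomials $\frac32(40-79i+21i^2+14jl)$ and $20-3i(i+1)-6jl$. By the factorial formula for barycentric integrals, the moments of $b_0^ib_1^jb_2^l$ against $\mathbb P_2$, divided by $i!j!l!$, span all quadratic polynomials in $(i,j,l)$. Thus $\mathcal A_1$ and $\mathcal A_2$ are moments against quadratics. They vanish on our $w$, as do their cyclic shifts.

Let $P=t_0t_1t_2$. Since $\sum t_k=0$, we have $t_1t_2(t_1^2+t_2^2)=2t_0^4-3Pt_0-\sum t_k^4$. The two relations become

$$w_k+5B_k+\tfrac1{14}t_k^4-\tfrac3{28}Pt_k=\sum_i\big(B_i+\tfrac1{28}t_i^4\big),\qquad O_{k+2}-O_{k+1}=3Pt_k.$$

Summing the first over $k$ gives $\sum G_k=0$. Up to terms independent of $k$, they also give

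$$F_k\equiv Pt_k,\qquad O_k\equiv P(t_{k+1}-t_{k+2}),\qquad G_k\equiv w_k+\tfrac1{14}t_k^4-\tfrac1{21}Pt_k.$$

On substitution, the terms independent of $k$ and the vertex values cancel, leaving

$$\Theta_K=\tfrac1{42}P'\sum_k(3t_k^4-2Pt_k)(t_{k+1}'-t_{k+2}').$$

Set $(x,y)=(t_0,t_1)$, $(X,Y)=(t_0',t_1')$ and $g(x,y)=x^4-2x^3y-4x^2y^2-4xy^3-2y^4$. Then

$$14\,\Theta_K=(X^3Y+X^2Y^2)\,g(y,x)-(X^2Y^2+XY^3)\,g(x,y).$$

Apply $(\partial_x\partial_Y-\partial_y\partial_X)^3$ and put $(X,Y)=(x,y)$. The two terms, with their signs, give $-288y^2-144xy$ and $-288x^2-144xy$. Their sum is $-144\sum t_k^2$. Returning to $(\xi,\xi')$ multiplies it by $(2|K|)^3$, which proves (A.1). ∎
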